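# How far can a complex saddle be followed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We follow the ground state of a spherical model of degree $p\ge3$ when an independent Gaussian pure $p$-spin term is added with complex strength $s$. The starting Hamiltonian is a ferromagnet, a sum of $p$th powers, or the real pure $p$-spin glass. We prove that as $N\to\infty$ the state remains a gapped saddle, holomorphic in $s$, on compact subsets of an explicit disc $|s|<R$, and that its branch points accumulate at every point of the circle $|s|=R$. The radius of convergence of ground-state perturbation theory therefore tends in probability to $R$, which is about $0.303$ for the 3-spin glass. This radius is the same whether the added couplings are real or complex, although in the complex case the limiting energy has no singularity on the circle. The mechanism is a Schwarz lemma for approximate saddles, with a constant independent of $N$.

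---

Few rugged landscapes are known in as much detail as the spherical $p$-spin model [1]. Its stationary points have been counted [2, 3], and beyond a threshold energy they typically have a gap in their Hessian spectrum. Kent-Dobias and Kurchan [4] extended the model to complex spins and couplings. One of their motives was adiabatic continuation. A real minimum can vanish when the Hamiltonian is deformed, but a complex saddle can be carried along any generic path, for instance from a solvable Hamiltonian to a random one. In a sequel [5] they argued that gapped saddles are locally protected from Stokes phenomena.

In this paper we ask how far such a continuation remains unambiguous. At finite $N$ the saddle is an algebraic function of the deformation parameter, with isolated branch points. One might hope to walk around the point where the real state is lost, keeping a safe distance from all of them. We show, for the starting points described below, that at large $N$ the branch points form a closed wall, and we find its position.

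The closest earlier work concerns real deformations. Metastable states have been followed in temperature by replica and TAP methods [6, 7]. Subag and Zeitouni [8] followed the deepest states rigorously under perturbations of order $N^{-1/2}$. A ferromagnet with real $p$-spin noise is the spiked tensor model, whose informative state has been studied in [9–12]. In that case our $R$ is the known spinodal, and our formulas on the real axis are the known ones. What we add is the continuation through the whole disc, including from the glassy ground state, and the wall around it.

Fix $p\ge3$ and write $d=p-1$. A Hamiltonian is a homogeneous polynomial $H$ of degree $p$ on $\mathbb C^N$, with norm $\|H\|=\max_{|z|=1}|H(z)|$. We scale the spherical constraint to $z^Tz=1$, and call $[z]\in\mathbb P^{N-1}$ a *saddle* if $\partial H(z)=\mu z$ for some $\mu$. When $z^Tz\neq0$ its energy is $\epsilon=H(z)/(z^Tz)^{p/2}$, with the root fixed by continuity.

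A real $p$-spin Hamiltonian has real centered Gaussian coefficients, with $\mathbb E\,H(z)H(w)=(z^Tw)^p/pN$. Given two independent ones, $G_1$ and $G_2$, we study
$$H_s=U+sG,\qquad G=\sqrt{\tfrac{1+\kappa}2}\,G_1+i\sqrt{\tfrac{1-\kappa}2}\,G_2,\qquad 0\le\kappa\le1. \tag{1}$$
Here $\kappa$ is the parameter of [4], whose phase can be absorbed into $s$. The saddle we follow is a ground state $z^\circ$ of $U$, by which we mean a maximum on the real unit sphere. There are two kinds of starting point.

**I.** $U$ is the ferromagnet $z_1^p/p$, or the form $\sum_iz_i^p/p$, whose saddles are all simple and explicit. We take $z^\circ=(1,0,\dots,0)$ and set $\gamma=0$, $\mu_0=1$.

**II.** $U$ is a third independent real $p$-spin Hamiltonian. We set $\gamma=1$ and $\mu_0=\lim_N pU(z^\circ)$. This limit exists in probability and exceeds the threshold value $2\sqrt d$ [2, 3].

Let $g$ be the smallest positive root of $1/g+d\gamma g=\mu_0$, so that $d\gamma g^2<1$. Let $Q(x)$ solve
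$$Q=1+g^2\big[(\gamma+x)Q^d-\gamma\big],\qquad Q(0)=1. \tag{2}$$
In terms of the Fuss–Catalan series $T(x)=1+xT(x)^d$,
$$Q(x)=(1-\gamma g^2)\,T\big(g^2(1-\gamma g^2)^{d-1}(\gamma+x)\big).$$
Hence $Q$ has positive Taylor coefficients $Q_j$ and no zeros in its disc of convergence, whose radius is
$$R^2=\frac{(d-1)^{d-1}}{d^d\,g^2(1-\gamma g^2)^{d-1}}-\gamma. \tag{3}$$
As $x\uparrow R^2$, $Q$ stays bounded and $Q'\to\infty$.

Rotate $z^\circ$ to the first axis, and write $z=(1,y)$ and $F(y)=H_s(1,y)$. By Euler's identity the saddles in this chart are the zeros of
$$\Phi_s(y,\mu)=\big(\mu y-\partial F(y),\ \mu(1+y^Ty)-pF(y)\big).$$
At a zero the Jacobian is the Hessian bordered by the constraint,
$$D\Phi_s=\begin{pmatrix}\mu-\partial^2F&y\\-(d-1)\mu y^T&1+y^Ty\end{pmatrix}. \tag{4}$$
We call its smallest singular value the *gap*.

**Theorem 1.** *Let $p\ge3$ and $0\le\kappa\le1$, with starting point I or II.*

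*(a) For each $R'<R$ there is $\sigma>0$ such that, with probability tending to one, $z^\circ$ continues to a holomorphic saddle $z(s)=(1,y(s))$ on $|s|\le R'$ with gap at least $\sigma$. Uniformly on that disc, in probability,*
$$z(s)^T\overline{z(s')}\to Q(s\overline{s'}),\qquad z(s)^Tz(s)\to q=Q(\kappa s^2),\qquad \epsilon(s)\to\Big(\frac{\mu_0}p+\frac{q-1}g\Big)q^{-p/2}. \tag{5}$$

*(b) Let $|s_*|=R$ and $0<\delta<R$. With probability tending to one, neither $[z(s)]$ nor $\epsilon(s)$ continues holomorphically from a neighborhood of $(1-\delta/2R)s_*$ to the disc $|s-s_*|<\delta$.*

*In particular, the radii of convergence of the Taylor series of $z$ and $\epsilon$ at $s=0$ tend to $R$ in probability.*

Since $[z(s)]$ is algebraic and takes values in projective space, the failure in (b) means that it branches. Two paths that differ only inside the small disc lead to different saddles.

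We say that an event holds *overwhelmingly* if it fails with probability at most $e^{-cN}$ for some $c>0$ and all large $N$. Two standard facts are used throughout. First, a net argument gives $\mathbb P(\|G_1\|>B)\le e^{-cB^2N}$ for large $B$. By Cauchy's estimates, $\|H\|$ bounds all derivatives of $H$ on bounded sets, uniformly in $N$.

The second is the inverse function theorem in the following form. Let $\Phi$ be holomorphic, with second derivative bounded by $C$, on the unit ball about $X$. Suppose that $D\Phi(X)$ has no singular value below $\sigma$. Then on the ball of radius $\varrho=\min(1,\sigma/2C)$,
$$|\Phi(X')-\Phi(X'')|\ge\tfrac\sigma2|X'-X''|. \tag{6}$$
If also $|\Phi(X)|<\sigma\varrho/2$, that ball contains exactly one zero, which depends holomorphically on parameters.

We begin with part (a), in a planted setting. In case I we take the ferromagnet. In case II we take $U$ to be a real $p$-spin Hamiltonian conditioned on $\partial U(z^\circ)=\mu_0z^\circ$ at the fixed point $z^\circ=(1,0,\dots,0)$. In both cases $F$ is Gaussian with constant mean $\mu_0/p$. Its centered part $\tilde F$ satisfies
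$$N\,\mathbb E\tilde F(y)\overline{\tilde F(y')}=\xi(y^T\overline{y'}),\qquad N\,\mathbb E\tilde F(y)\tilde F(y')=\eta(y^Ty'),$$
where
$$p\,\xi(u)=(\gamma+|s|^2)(1+u)^p-\gamma(1+pu),$$
and $\eta$ is the same with $\kappa s^2$ in place of $|s|^2$.

The values that (5) predicts for $|y|^2$, $y^Ty$ and the multiplier are
$$r=Q(|s|^2)-1,\qquad b=q-1,\qquad \mu=\frac{1+\alpha}g,$$
where $\alpha=g^2\eta''(b)$. We also put $\beta=g^2\xi''(r)$. Derivatives of $\xi$ and $\eta$ written without arguments are taken at $r$ and $b$. Equation (2) gives
$$r=g^2\xi',\qquad b=g^2\eta',\qquad q\alpha=d(b+\gamma g^2),\qquad \mu q=\mu_0+pb/g. \tag{7}$$
Moreover $\alpha=\theta(\kappa s^2)$ and $\beta=\theta(|s|^2)$, where $\theta(x)=dg^2(\gamma+x)Q(x)^{d-1}$. This series has nonnegative coefficients, and differentiating (2) gives $(1-\theta)Q'=g^2Q^d$. Therefore $|\alpha|\le\beta\le\theta(R'^2)<1$ for $|s|\le R'$.

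The *window* of width $\delta$ is the set of points at which $|y|^2$, $y^Ty$ and the multiplier lie within $\delta$ of their predicted values.

**Lemma.** *Fix $R'<R$ in the planted setting. There are $\sigma,B,s_1>0$ such that the following hold for each nonreal $s$ with $|s|\le R'$.*

*(i) If $\delta$ is small enough, depending on $s$, then overwhelmingly every zero of $\Phi_s$ in the window has gap at least $\sigma$.*

*(ii) Suppose $\operatorname{Re}s^2<0$ and $|s|<s_1$. For every $\delta>0$, the number of zeros in the window with gap at least $\sigma$, counted only when $\|H_s\|\le B$, has expectation at least $e^{-o(N)}$.*

*Proof.* We show that the window has zero complexity and that a small gap is exponentially unlikely there. Celentano, Fan and Mei [13] used this strategy for the TAP free energy. By the Kac–Rice formula [14], the expected number of zeros in the window with a property $\mathcal P$ is
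$$\int dy\,d\mu\ \rho(y,\mu)\ \mathbb E\big[\,|\det D\Phi_s|^2\,\mathbf 1_{\mathcal P}\,\big|\,\Phi_s(y,\mu)=0\big], \tag{8}$$
where $\rho$ is the density of $\Phi_s(y,\mu)$ at zero. This Gaussian vector is nondegenerate when $y\ne\bar y$, because a cubic can match any values and gradients at two distinct points. We first evaluate everything at the center of the window.

Put $x=|s|^2$ and $\omega=\kappa s^2/x$, so that $|\omega|\le1$ and $\omega\ne1$. Compare the series $r=\sum_{j\ge1}Q_jx^j$ and $b=\sum_{j\ge1}Q_jx^j\omega^j$, keeping the first two terms and using the triangle inequality on the rest. This gives the first of the bounds
$$r^2-|b|^2\ge Q_1Q_2\,x^3|1-\omega|^2,\qquad r\le Cx,\qquad|\alpha-\beta|\le Cx|1-\omega|, \tag{9}$$
and the others hold because $Q$ and $\theta$ are Lipschitz on the disc of radius $R'^2$.

In particular $V=\operatorname{span}(y,\bar y)$ has dimension two. Let $w\in V$ satisfy $w^Ty=g$ and $w^T\bar y=0$. Then
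$$gy=bw+r\bar w,\qquad yw^T+\bar y\bar w^T=gP_V,\qquad|w|^2=\frac{g^2r}{r^2-|b|^2}, \tag{10}$$
where $P_V$ is the orthogonal projection on $V$.

The covariance of $F(y')$ with the real variable $2N\operatorname{Re}w^T\partial F(y)$ is
$$f(y')=\eta'(y^Ty')\,w^Ty'+\xi'(\bar y^Ty')\,\bar w^Ty'. \tag{11}$$
By (7) and (10), $\partial f(y)=\mu y$ and $\mu_0+pf(y)=\mu q$. These are exactly the values imposed by the conditioning. Hence $\mu_0/p+f$ is the conditional mean of $F$, and the Gaussian exponent in $\rho$ is
$$-N\operatorname{Re}(w^T\mu y)=-N(1+\operatorname{Re}\alpha).$$

The $N-3$ components of $\partial F(y)$ orthogonal to $V$ are independent of each other and of the remaining three conditioned variables. Each contributes $N/\pi\sqrt{\xi'^2-|\eta'|^2}$ to the normalization of $\rho$. The volume element of the $y$ with given $(r,b)$ is $(\pi e\sqrt{r^2-|b|^2}/N)^Ne^{o(N)}$. By (7), density and volume together give
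$$\exp N\big(\log g^2-\operatorname{Re}\alpha+o(1)\big). \tag{12}$$

Next we split $\partial^2F(y)$ into blocks along $V^\perp\oplus V$, using real orthonormal bases. The three blocks involve different degrees in the $V^\perp$ variables, so they are independent, also after conditioning.

The $V^\perp$ block $M$ is unaffected by the conditioning. We have $gM=\lambda_1X_1+\lambda_2X_2$ in law, where the $X_i$ are independent GOE matrices with off-diagonal variance $1/N$, and $\sum\lambda_i^2=\alpha$, $\sum|\lambda_i|^2=\beta$. By Schultz's theorem [15], norms and normalized traces of polynomials in the $X_i$ converge to those of free semicircular elements. We realize these as $l_i+l_i^*$, with $l_i$ the creation operators on the full Fock space.

Put $A_+=\sum\lambda_il_i$ and $A_-=\sum\lambda_il_i^*$. Then $A_-A_+=\alpha$ and $\|A_\pm\|=\sqrt\beta$. For $0\le t\le1$, the matrix $Y_t=1+t^2\alpha-tgM$ therefore has the limit
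$$(1-tA_-)(1-tA_+).$$
The inverse of this operator has norm at most $(1-\sqrt\beta)^{-2}$ and vacuum expectation $1$. It follows that $\frac{d}{dt}\frac1N\log\det Y_t\to t\alpha$. Since $Y_1=g(\mu-M)$,
$$\|(\mu-M)^{-1}\|\le\frac{2g}{(1-\sqrt\beta)^2},\qquad\frac1N\operatorname{tr}(\mu-M)^{-1}\to g,\qquad\frac1N\log|\det(\mu-M)|^2\to\operatorname{Re}\alpha-\log g^2. \tag{13}$$
These statements hold overwhelmingly, to any fixed accuracy, by Gaussian concentration. Indeed the smallest singular value is Lipschitz, and the other two quantities are Lipschitz where it is bounded below. Notice that the determinant cancels (12).

Overwhelmingly, the $V$ block is arbitrarily close to its conditional mean
$$\partial^2f(y)=K+K^T+g\eta'''yy^T,\qquad K=\eta''wy^T+\xi''\bar w\bar y^T.$$
The operator $gK^T$ has eigenvectors $y$ and $\bar y$, with eigenvalues $\alpha$ and $\beta$. Its norm is at most $\beta+|\alpha-\beta||y||w|/g$. By (9) and (10) this is bounded uniformly in $s$.

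The off-diagonal block $\Gamma$ has independent centered rows. Each is $\partial\zeta(y)$, where $\zeta$ is the derivative of $F$ along a real unit vector of $V^\perp$, regarded as a function on $V$, and is conditioned on $\zeta(y)=0$. Use the bilinear pairing $N\,\mathbb E[\,\cdot\,\cdot\,]$ on random variables. Before conditioning, the row has second moments $\eta''+\eta'''yy^T$. The pair $(g\zeta(y),g\overline{\zeta(y)})$ has the same Gram matrix as $(y,\bar y)$ by (7). The pairings of $\partial_v\zeta(y)$ with this pair are $g\eta''y^Tv$ and $g\xi''\bar y^Tv$, which are those of $Kv$ with $(y,\bar y)$. After conditioning, the second moments are therefore
$$\eta''+\eta'''yy^T-K^TK.$$
By the Hanson–Wright inequality and (13), $\Gamma^T(\mu-M)^{-1}\Gamma$ is overwhelmingly close to $g$ times this matrix. Also $\|\Gamma\|\le C$ overwhelmingly.

The Schur complement of $\mu-M$ in (4) is thus overwhelmingly close to the $3\times3$ matrix
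$$\mathcal S=\begin{pmatrix}g^{-1}(1-gK)^T(1-gK)-2g\eta'''yy^T&y\\-(d-1)\mu y^T&q\end{pmatrix}.$$
Since $\eta'''=(d-1)\eta''/q$, eliminating the last row and column changes the coefficient of $yy^T$ to $(d-1)(1-\alpha)/gq$. The rank-one determinant formula and (7) then give
$$\det\mathcal S=\frac{(1-\alpha)(1-\beta)^2}{g^2}\big[q(1-\alpha)+(d-1)b\big]=\frac{(1-\alpha)(1-\beta)^2(1-d\gamma g^2)}{g^2}. \tag{14}$$
This is bounded away from zero, and the entries of $\mathcal S$ are bounded. Under the conditioning, the gap is therefore overwhelmingly at least $2\sigma$, where $\sigma$ depends on $R'$ but not on $s$.

We now move away from the center of the window. The conditioned matrix (4) can be written as a linear combination of fixed constant and Gaussian arrays, of overwhelmingly bounded norm. The finitely many coefficients are continuous in $(r,b,\mu)$ and independent of $N$. The conditional mean and the exponent (12) are continuous as well. Throughout a narrow window, then, the gap is at least $\sigma$ except with conditional probability $e^{-cN}$, where $c$ does not shrink with $\delta$. All exponents change by at most $No_\delta(1)$.

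For (i) we may count only zeros with $\|D\Phi_s\|\le C$, since overwhelmingly there are no others in the window. Let $\sigma_i$ be the singular values of $\mu-M$, let $\sigma_0$ be their lower bound in (13), and put $\Delta=\prod_i\max(\sigma_i,\sigma_0)$. Interlacing gives $|\det D\Phi_s|\le C'\Delta$. The function $\log\Delta$ is $O(1)$-Lipschitz in the underlying standard Gaussians, so
$$(\mathbb E\Delta^4)^{1/2}=\exp N\big(\operatorname{Re}\alpha-\log g^2+o_\delta(1)+o(1)\big).$$
By Cauchy–Schwarz in (8), the expected number of these zeros with gap below $\sigma$ is at most $\exp N(-c/2+o_\delta(1)+o(1))$. This proves (i).

For (ii) we have $|1-\omega|\ge1$, so $|y|=O(|s|)$ and $|w|=O(|s|^{-2})$. For $u=O(|s|)$, both $\eta'(u)$ and $\xi'(u)$ equal $\gamma du+O(|s|^2)$. By (10) and (11),
$$f(y')=\gamma dg\,y'^TP_Vy'+O(1)\qquad\text{for }|y'|\le1.$$
The conditional mean of $H_s$ thus has norm bounded independently of $s$. The centered part is overwhelmingly bounded by Anderson's inequality, since conditioning reduces its covariance. With conditional probability tending to one, therefore, $\|H_s\|\le B$, the gap is at least $\sigma$, and the determinant is given by (13) and (14). So (8) is at least $\exp N(-o_\delta(1)-o(1))$. The count increases with $\delta$, and letting $\delta\to0$ in this lower bound proves (ii). ∎

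The lemma concerns the zeros in the window, and we must show that the followed saddle is one of them. Let $\mathcal G$ be the event that $\|U\|$ and $\|G\|$ are at most a large constant and that the zero $(0,\mu_0)$ of $\Phi_0$ has gap at least $\sigma$. At $s=0$, $\partial^2F(0)$ is $\sqrt{\gamma d}$ times a GOE matrix, and $\mu_0>2\sqrt{\gamma d}$. After decreasing $\sigma$, the event $\mathcal G$ is therefore overwhelming. On it, for small $s$, the followed zero exists and is the only zero in a fixed ball about $(0,\mu_0)$.

Take $s$ in the open set $\Omega=\{\operatorname{Re}s^2<0,\ |s|<s_1\}$, with $s_1$ decreased as needed, and take $\delta\le|s|^2$. The window lies within $O(|s|)$ of $(0,\mu_0)$, so by (6) the count in (ii) is at most one. With probability at least $e^{-o(N)}$, then, $\mathcal G$ holds and the followed zero is in the window.

Concentration improves this, in the manner of Frieze [16]. For any $t>0$, Gaussian isoperimetry shows that overwhelmingly a sample is within $t\sqrt N$ of such a sample, in standard Gaussian coordinates. The two Hamiltonians then differ by at most $Ct$ in norm. If both samples lie in $\mathcal G$, their followed zeros differ by at most $C't$, by (6). Hence for each $s\in\Omega$ and each $\delta>0$, the followed zero is overwhelmingly in the window.

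We now grow the disc. Suppose that overwhelmingly the followed zero is holomorphic on $|s|\le\rho$, lies in the window of width one, and has gap at least $\sigma/2$. This holds for $\rho=0$. By the inverse function theorem the zero extends, with a uniform bound, to $|s|<\rho+2\tau$, where $\tau>0$ does not depend on $\rho\le R'$.

The functions $y(s)^T\overline{y(\bar t)}$, $y(s)^Ty(s)$ and $\mu(s)$ are then bounded and holomorphic. A holomorphic function of $s$ is determined by its values on $\Omega$, and one of $(s,t)$ by its values at $(s,\bar s)$ with $s\in\Omega$. By Montel's theorem, closeness to the predictions at finitely many points of $\Omega$ therefore forces any prescribed closeness on the disc of radius $\rho'=\min(\rho+\tau,R')$. So (5) holds overwhelmingly on that disc, to any fixed accuracy.

Part (i) of the lemma gives a gap $\sigma$ at each point of any fixed finite net of nonreal points. The gap is Lipschitz in $s$, so it is at least $\sigma/2$ on $|s|\le\rho'$. Finitely many steps prove (a) in the planted setting, with overwhelming probability.

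It remains to reach the other starting points. For the ferromagnet the law of $y(\cdot)$ is invariant under real rotations. Hence $\max_i|y_i(s)|\to0$ in probability, uniformly in $s$ because $y$ is Lipschitz. Since $p\ge3$, adding $\sum_{i>1}z_i^p/p$ changes $\Phi_s$ and $D\Phi_s$ at the followed zero by $o(1)$. The added form has norm at most one, so the inverse function theorem gives (a) for the sum of powers.

In case II, fix an accuracy in (5), and call a real stationary point of $U$ *bad* if (a) fails for it with gap $\sigma/4$. Conditioning on a multiplier $\mu'$ in place of $\mu_0$ only adds $(\mu'-\mu_0)z_1^p/p$ to $H_s$. For $|\mu'-\mu_0|\le\delta'$ with $\delta'$ small, the inverse function theorem shows that the conditional probability of being bad is at most $e^{-cN}$, with $c$ independent of $\delta'$.

The Hessian at such a point is a shifted GOE matrix with a gap. As with $\Delta$ above, its determinant satisfies $(\mathbb E|\det|^2)^{1/2}\le e^{o(N)}\mathbb E|\det|$. By Cauchy–Schwarz in the real Kac–Rice formula, the expected number of bad points in this range is at most $e^{-cN/2+o(N)}$ times the expected number of all stationary points in it. The annealed complexity is continuous and vanishes at the ground state energy [2, 3]. For small $\delta'$ there are thus no bad points in the range, with probability tending to one. The ground state lies in the range, which completes the proof of (a).

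Part (a) does not by itself locate any singularity. A holomorphic function can be well behaved on a disc and become very large just outside it, as $s^N$ does. The next theorem shows that a saddle cannot do this without branching.

The *speed* of a holomorphic curve $[z(t)]$ is its Fubini–Study derivative $v=\operatorname{dist}(z',\mathbb Cz)/|z|$. The set of approximate saddles is
$$\mathcal A_h(H)=\big\{[z]:\ \min_\mu|\partial H(z)-\mu z|\le h|z|^d\big\}.$$

**Theorem 2.** *For $p\ge3$ and $B>0$ there are $h,L>0$ such that the following holds for all large $N$. Let $H=G_1+W$, where $G_1$ is a real $p$-spin Hamiltonian and $W$ is any fixed complex Hamiltonian with $\|W\|\le B$. With probability at least $1-e^{-N}$, every holomorphic map from the unit disc into $\mathcal A_h(H)$ has speed at most $L$ at the origin.*

The restriction on $p$ is needed. For $p=2$, two eigenvectors with nearly equal eigenvalues span a whole line of approximate saddles.

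*Proof.* Brody's rescaling [17] turns a fast disc into a curve that is very nearly polynomial. A polynomial curve of saddles must satisfy more equations than it has coefficients, as for rational curves on generic hypersurfaces [18], and we make this count quantitative. Constants $C,c$ depend only on $p$ and $B$. In particular they do not depend on the parameters $\Lambda\ge2$ and $k\ge1$, which are chosen last. We have $\|H\|\le C$ except with probability $e^{-2N}$.

Suppose a disc in $\mathcal A_h$ has speed greater than $L=8\Lambda$ at the origin. Let $s_0$ maximize $(\frac12-|s|)v(s)$, and use the variable $t=v(s_0)(s-s_0)$. The curve is then defined on $|t|\le2\Lambda$, with $v\le2$ and $v(0)=1$.

For any nonvanishing holomorphic lift, the Laplacian of $\log|z|$ is $2v^2$. Multiplying by the exponential of a holomorphic function, we may arrange that
$$\log|z(t)|=\frac1\pi\int_{|u|<2\Lambda}\Big[\log\Big|1-\frac tu\Big|+\mathbf 1_{|u|>2}\operatorname{Re}\Big(\frac tu+\frac{t^2}{2u^2}\Big)\Big]v(u)^2\,d^2u.$$
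For $|t|\le1$ and $|u|>2$ the bracket is $O(|u|^{-3})$. Thus $|z(0)|=1$, and $|z|\le C_0$ on the unit disc with $C_0$ absolute. On $|t|\le\Lambda$ we have $|z|\le C_\Lambda$ for some $C_\Lambda$. Set
$$h=C_\Lambda\Lambda^{-k},\qquad m=2k+2.$$
The Taylor polynomial of degree $k$ is within $h$ of $z$ on the closed unit disc.

Identify a polynomial curve $a(t)=\sum_{j\le k}a_jt^j$ with the real $N\times m$ matrix $Z$ whose columns are $\operatorname{Re}a_j$ and $\operatorname{Im}a_j$. The Euclidean norm of $Z$ is the norm of $a$ in $L^2$ of the unit circle, with normalized measure. Let $\mathcal C$ be the set of curves satisfying
$$\max_{|t|\le1}|a(t)|\le C_0+1,\qquad|a_0|\ge\tfrac12,\qquad\operatorname{dist}(a_1,\mathbb Ca_0)\ge\tfrac12.$$
Let $\mathcal R(Z)$ be the squared $L^2$ norm of the part of $\partial H(a(t))$ orthogonal to the columns of $Z$.

When $mh$ is small, the ball of radius $h\sqrt m$ about our Taylor polynomial lies in $\mathcal C$. On that ball $\mathcal R\le Cmh^2$. This is because the projection annihilates $\mu(t)a(t)$, the minimizing multiplier $\mu(t)$ at $z(t)$ is bounded, and $\partial H$ is Lipschitz. A fast disc therefore implies
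$$\operatorname{vol}\{Z\in\mathcal C:\mathcal R(Z)\le Cmh^2\}\ge(2\pi eh^2/N)^{Nm/2}e^{o(N)}. \tag{15}$$
We show that the expected volume is much smaller.

Fix $a\in\mathcal C$. Give complex forms of degree $j$ the Euclidean norm of their symmetric tensors. Map them into $L^2\oplus L^2$ by
$$E_jP=\tfrac1{\sqrt2}\big(P(a(t)),\,P(\overline{a(t)})\big),\qquad\text{and put}\quad D_j=\det(1+h^{-2}E_jE_j^*).$$
The operator $E_j^*E_j$ is the complexification of the quadratic form $P\mapsto\|P\circ a\|^2_{L^2}$ on real forms. In particular $D_1=\det(1+h^{-2}Z^TZ)$.

Choose $N-m$ real orthonormal vectors orthogonal to the columns of $Z$. The components of $\partial G_1(a(t))$ along them have the law of $N^{-1/2}P_i(a(t))$, where the $P_i$ are independent standard real Gaussian forms of degree $d$. The shift caused by $W$ can only decrease $\mathbb Ee^{-N\mathcal R/2h^2}$. Markov's inequality gives
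$$\mathbb P(\mathcal R\le Cmh^2)\le e^{CmN}D_d^{-(N-m)/2}. \tag{16}$$
The excess of equations over coefficients takes the form
$$D_d\ge e^{-Cm}h^{-2}D_1, \tag{17}$$
which we now prove.

On the linear forms that vanish at $a_0$, evaluation at a vector $u$ has norm $\operatorname{dist}(u,\mathbb Ca_0)$. This is at least $\frac12$ for $u=a_1$. It is at least $c$ for one of $\bar a_0,\bar a_1$, because these vectors are bounded and $|\bar a_0\wedge\bar a_1|\ge\frac14$. Two functionals of norm at least $c$ both have modulus at least $c/\sqrt2$ on some unit vector. There is thus a unit linear form $\ell$, with $\ell(a_0)=0$, such that each of
$$\phi(t)=\sum_j\ell(a_j)t^j,\qquad\tilde\phi(t)=\sum_j\ell(\bar a_j)t^j$$
has a coefficient of order zero or one with modulus at least $c$.

Both polynomials are bounded by $C$ on the unit disc, and each has modulus at least $c/2$ somewhere on $|t|=\frac12$. The Poisson inequality for their logarithms shows that their Mahler measures, $\mathcal M(\phi)=\exp\int\log|\phi|$ and likewise for $\tilde\phi$, are bounded below by a constant.

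Consider the $m$-dimensional space of pairs of polynomials of degree at most $k$, the first in $t$ and the second in $\bar t$. It contains the range of $E_1$. Let $\Pi$ map it into $L^2\oplus L^2$ by multiplication with $(\phi(t)^{d-1},\tilde\phi(\bar t)^{d-1})$, so that $\|\Pi\|\le C$. For any polynomial $P$ with $P(0)=1$, Jensen's inequality gives $\|\phi^{d-1}P\|_{L^2}\ge\mathcal M(\phi)^{d-1}$, and the same holds for $\tilde\phi$. Applying Gram–Schmidt to the images of the monomials, in decreasing degree, we find $\det\Pi^*\Pi\ge e^{-Cm}$.

Put $X=\Pi E_1E_1^*\Pi^*/2h^2$. Since $(\frac12\Pi^*\Pi)^{-1}\succeq c$,
$$\det(1+X)=\det(\tfrac12\Pi^*\Pi)\,\det\big((\tfrac12\Pi^*\Pi)^{-1}+h^{-2}E_1E_1^*\big)\ge e^{-Cm}D_1.$$
Multiplication of a linear form by $\ell^{d-1}$ is a contraction, and $\Pi E_1$ is this map followed by $E_d$. Hence $E_dE_d^*\succeq2h^2X$. Also $E_dE_d^*\succeq\psi\psi^*$, where $\psi=E_d\ell_0^d$ and $\ell_0$ is a unit linear form with $|\ell_0(a_0)|\ge\frac12$.

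Let $\chi=(1,0)\in L^2\oplus L^2$. Because $\phi(0)=0$ and $d\ge2$, the range of $\Pi$ is orthogonal to $\chi$, so $X\chi=0$. On the other hand $|\langle\psi,\chi\rangle|\ge2^{-d-1/2}$. Averaging the two lower bounds on $E_dE_d^*$,
$$D_d\ge\det\Big(1+X+\frac{\psi\psi^*}{2h^2}\Big)\ge\det(1+X)\,\frac{|\langle\psi,\chi\rangle|^2}{2h^2}.$$
This proves (17).

Finally we integrate (16) over $\mathcal C$. The Gram matrix $S=Z^TZ$ ranges over a bounded set. By Wishart's formula the volume element is
$$(2\pi e/N)^{Nm/2}e^{o(N)}(\det S)^{(N-m-1)/2}\,dS.$$
Since $\det S\le h^{2m}D_1$ and $D_1\ge1$, the left side of (15) has expectation at most
$$(e^{C_*m}h)^N\,(2\pi eh^2/N)^{Nm/2}e^{o(N)},$$
where $C_*$ depends only on $p$ and $B$.

Choose $\Lambda=e^{2C_*+1}$, so that $e^{C_*m}h=C_\Lambda e^{2C_*-k}$. Then choose $k$ so large that this is less than $e^{-2}$ and $mh$ is small. By Markov's inequality, (15) has probability at most $e^{-2N+o(N)}$. ∎

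The wall follows quickly. A fixed multiple of $H_{s_*}$ has the form $G_1+W$, with $W$ independent of $G_1$ and overwhelmingly bounded. For a small constant $\delta'\le\delta$, all saddles of all the $H_s$ with $|s-s_*|<\delta'$ overwhelmingly lie in its set $\mathcal A_h$.

Suppose that $[z(s)]$ continues as in (b). By the identity theorem the continuation consists of saddles, and it agrees with the branch of part (a) wherever the two discs overlap. By Theorem 2 its speed is at most $2L/\delta'$ on $|s-s_*|<\delta'/2$.

Now the Fubini–Study distance from $[z(s)]$ to $[z^\circ]$ is $\arccos(1/|z(s)|)$, and by (5) it converges to
$$\arccos Q(|s|^2)^{-1/2}.$$
The slope of this function diverges as $|s|\uparrow R$. We can therefore fix two points of the radius ending at $s_*$, inside the circle and within $\delta'/2$ of $s_*$, between which its difference quotient exceeds $2L/\delta'$. With probability tending to one this contradicts the bound on the speed, which proves (b) for $[z]$.

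Suppose next that $\epsilon$ continues while $[z]$ does not. The germ of $[z]$ is algebraic. Outside a finite set of values of $s$, all its continuations are nondegenerate and have $z^Tz\ne0$. If it were single valued on the small disc minus that set, it would extend across the set as a map to projective space. So at some $s\ne0$ with rational real and imaginary parts, $H_s$ has two distinct nondegenerate saddles with the same $\epsilon^2$.

Such saddles are locally holomorphic functions of the Hamiltonian. The differentials of their energies are the evaluations at the two normalized saddles, which are not proportional. Equality of $\epsilon^2$ thus confines $H_s$ to a countable union of proper complex analytic sets. These are null for $G_1$, given $U$ and $G_2$. This completes the proof of Theorem 1. ∎

For starting point I the radius is given by $R^2=(p-2)^{p-2}/(p-1)^{p-1}$. By (5), the Taylor coefficients of $z(s)$ become orthogonal, with the Fuss–Catalan numbers as their squared norms. For the 3-spin glass the known ground state energy gives $\mu_0\approx2.870$, so that $g^2\approx0.355$ and
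$$R=\frac{1-2g^2}{2g\sqrt{1-g^2}}\approx0.303.$$
In every case $|z'(s)|^2\to Q'(x)+xQ''(x)$ with $x=|s|^2$. This diverges at the circle, so the gap closes in every direction.

Case II also tells us what becomes of the real ground state in the ensemble of [4]. Take $G$ real and $s=it$. Then $H_s$ is proportional to a complex $p$-spin Hamiltonian with parameter $(1-t^2)/(1+t^2)$. For $0\le t<R$ the ground state moves off the real sphere with
$$\frac{|z|^2}{|z^Tz|}\to\frac{Q(t^2)}{Q(-t^2)},$$
which is the quantity called $a$ in [4]. For $p=3$ it meets the wall when the parameter has fallen from $1$ to about $0.83$.

The limiting energy shows little of this. For $\kappa=1$ its only singularities on the circle are at $s=\pm R$, so the formula can be continued around the spinodal although the saddle has no single-valued continuation there. For $\kappa<1$ the formula is holomorphic in the larger region $\kappa|s|^2<R^2$, and for $\kappa=0$ it is constant. The radius of convergence of the limit then strictly exceeds the limit of the radii of convergence.

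We have not determined where the saddle goes after it crosses the wall, or how dense the branch points are on the far side. It would also be natural to treat mixed models, where we see no reason for the wall to be a circle. We expect that it is again the curve on which the followed state reaches the threshold.

---

[1] A. Crisanti and H.-J. Sommers, Z. Phys. B **87**, 341 (1992).

[2] A. Auffinger, G. Ben Arous and J. Černý, *Random matrices and complexity of spin glasses*, Commun. Pure Appl. Math. **66**, 165 (2013).

[3] E. Subag, *The complexity of spherical p-spin models: a second moment approach*, Ann. Probab. **45**, 3385 (2017).

[4] J. Kent-Dobias and J. Kurchan, *Complex complex landscapes*, arXiv:2012.06299.

[5] J. Kent-Dobias and J. Kurchan, *Analytic continuation over complex landscapes*, arXiv:2204.06072.

[6] A. Barrat, S. Franz and G. Parisi, J. Phys. A **30**, 5593 (1997).

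[7] D. Barbier and L. F. Cugliandolo, *A constrained TAP approach for disordered spin models: application to the mixed spherical case*, arXiv:1911.12052.

[8] E. Subag and O. Zeitouni, *The extremal process of critical points of the pure p-spin spherical spin glass model*, Probab. Theory Relat. Fields **168**, 773 (2017).

[9] G. Ben Arous, S. Mei, A. Montanari and M. Nica, *The landscape of the spiked tensor model*, Commun. Pure Appl. Math. **72**, 2282 (2019).

[10] V. Ros, G. Ben Arous, G. Biroli and C. Cammarota, Phys. Rev. X **9**, 011003 (2019).

[11] A. Jagannath, P. Lopatto and L. Miolane, *Statistical thresholds for tensor PCA*, Ann. Appl. Probab. **30**, 1910 (2020).

[12] J. H. de M. Goulart, R. Couillet and P. Comon, *A random matrix perspective on random tensors*, arXiv:2108.00774.

[13] M. Celentano, Z. Fan and S. Mei, *Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization*, Ann. Statist. **51**, 519 (2023).

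[14] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009), Ch. 6.

[15] H. Schultz, *Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases*, Probab. Theory Relat. Fields **131**, 261 (2005).

[16] A. M. Frieze, *On the independence number of random graphs*, Discrete Math. **81**, 171 (1990).

[17] R. Brody, *Compact manifolds and hyperbolicity*, Trans. Amer. Math. Soc. **235**, 213 (1978).

[18] H. Clemens, *Curves on generic hypersurfaces*, Ann. Sci. Éc. Norm. Supér. **19**, 629 (1986).
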